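# On Locating the Maximum of a Unimodal Function: Randomized Designs Cannot Match Bisection

Claude

*Autonomous unpublished manuscript*

Bisection locates the zero of a monotone function to within $\delta$ using $\log_2(1/\delta)$ exact evaluations. For the maximum of a unimodal function, Kiefer proved that a nonrandomized design needs about $1.44\log_2(1/\delta)$ evaluations in the worst case. His argument covers neither randomized designs nor average performance. We prove that, over the class of strictly unimodal functions, every sequential design needs at least $(1.26-o(1))\log_2(1/\delta)$ evaluations. This holds for randomized designs, for any fixed probability of success, and when the location of the maximum has a known bounded prior density, as long as the shape of the function is unknown. The proof uses a random unimodal ordering for which the posterior density of the location is always proportional to the prior density times a triangle. We also show that, for exact observations, a positive prior density and the least favourable shape, the optimal expected number of evaluations is $(c_*+o(1))H$. Here $H\to\infty$ is the entropy of the discretized prior, and $c_*\in[1.26,\,1.4405]$ does not depend on the prior.

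*Key words and phrases.* Location of maximum, optimal design, prior distribution, randomized search, golden section.

## 1. Introduction

Suppose that we observe $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, at design points $x_i\in[0,1]$ of our choice, and that we want to find the point $\theta$ at which $m$ is largest. Hlávka [8] proposed to choose the design by averaging the variance of the estimator, or the length of the confidence interval, over a prior density of $\theta$. He solved this problem for the kernel estimator of Müller [12] and fixed designs, and he treated zeros in the same way in [9].

We ask how small these prior averages can be made by any design and any estimator if $m$ is known only to be unimodal. With errors of fixed variance, the attainable accuracy over smoothness classes is a power of $n$, see [1, 13]. We are interested in the opposite case of absent or negligible errors, in which the accuracy is exponential in $n$ and is limited only by the design.

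In this case a zero is located to within $2^{-n}$ by bisection. A maximum is located to within about $\varphi^{-n}$, where $\varphi=(1+\sqrt5)/2$, by golden section search. Kiefer [10] proved that the latter rate is minimax among nonrandomized designs. His bound and its refinements, such as [6], construct an unfavourable function in response to the design points. They do not apply when the function is fixed before a randomized design is drawn, or when the function is itself random.

Average behaviour and prior information have been studied at least since [3, 4]. For locally symmetric functions, there are algorithms with better ergodic rates than golden section [14]. For randomized designs and general unimodal functions, however, we know of no earlier lower bound better than the rate of bisection. This leaves open whether a maximum is harder to find than a zero on average.

We show that it is. For every design with $n$ observations and every bounded prior density, there is a random smooth unimodal function, with $\theta$ distributed according to that prior, on which the error exceeds $0.576^n$ except with exponentially small probability. Bisection and golden section correspond to $0.5^n$ and about $0.618^n$.

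Section 2 constructs a random unimodal ordering and computes the posterior distribution of its maximum. Section 3 derives the lower bound for arbitrary designs. Section 4 determines how the optimal number of observations depends on the prior, and Section 5 contains concluding remarks.

## 2. Posterior distribution of location of maximum

We use the following assumptions on the regression function, the design and the prior.

**(A1)** The function $m$ belongs to the class $\mathcal U$ of continuous functions on $[0,1]$ that are strictly increasing on $[0,\theta]$ and strictly decreasing on $[\theta,1]$ for some $\theta=\theta(m)\in[0,1]$.

**(A2)** Each $x_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of a random seed $\omega$. The estimator $\hat\theta_n$ is a measurable function of $Y_1,\dots,Y_n$ and $\omega$. The law of $(\omega,\varepsilon_1,\dots,\varepsilon_n)$ is arbitrary but does not depend on $m$. In particular, the errors may vanish.

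**(A3)** The prior density $a(\cdot)$ of $\theta$ is bounded by a constant $\bar a$.

A lower bound for randomized designs is obtained, as usual, by making the function random [16]. We first construct only the ordering of its values.

Let $\Pi$ be a Poisson process of unit intensity on $[0,1]\times(0,\infty)$, independent of $\theta$. For $x<y$, let $T(x,y)$ and $E(x,y)$ be the abscissa and the height of the lowest point of $\Pi$ above the open interval $(x,y)$. The abscissa is uniform on $(x,y)$ and independent of the height. Pairs belonging to disjoint intervals are independent. These nested minima form a continuous version of the random Cartesian tree [15].

Let $h(x)$ be the height of the lowest point of $\Pi$ strictly between $x$ and $\theta$, with $h(\theta)=\infty$. We say that $x$ is *better* than $y$, and write $x\succ y$, if
$$h(x)>h(y),\qquad\text{or}\qquad h(x)=h(y)\ \text{ and }\ |x-\theta|<|y-\theta|.$$
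Almost surely, all points of $\Pi$ have different heights and none has abscissa $\theta$. Then $\succ$ is a strict total order in which points get better as they approach $\theta$ from either side. Moreover, for $x<y$,
$$x\succ y\iff\theta<T(x,y).\tag{1}$$
This is clear if $\theta\notin(x,y)$. If $\theta\in(x,y)$, both statements say that the lowest point above $(x,y)$ lies between $\theta$ and $y$.

A *rank design* queries points of $[0,1]$ one after another. Its choices may depend on a seed, independent of $(\theta,\Pi)$, and on the complete ranking under $\succ$ of all points queried so far. The points $0$ and $1$ are included in the ranking at no cost.

After $t$ queries, the *bracket* is the interval between the two neighbours of the best point. If the best point is $0$ or $1$, it is itself an end of the bracket. Let $\Lambda_t$ be the function that equals one at the best point, equals zero at the other ranked points, and is linear between consecutive ranked points. Let $\mathcal F_t$ be generated by the seed and the rankings up to time $t$.

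**Theorem 1** *Consider any rank design.*

1. *If $\theta$ has density $a(\cdot)$, its conditional density given $\mathcal F_t$ is proportional to $a(\cdot)\Lambda_t(\cdot)$.*
2. *Let $\theta$ be uniform. Suppose that the best point divides the bracket into sides of lengths $A$ and $B$, and that the next query lies in the side of length $B$, at distance $pB$ from the best point, where $0<p<1$. Given $\mathcal F_t$, the new side lengths are*
$$(A,\,pB)\ \text{ with probability }\frac{A+pB}{A+B},\qquad (pB,\,(1-p)B)\ \text{ with probability }\frac{(1-p)B}{A+B}.\tag{2}$$

*Proof.* Fix $\theta$ and points $0=z_0<\dots<z_k=1$. Put $T_j=T(z_{j-1},z_j)$ and $E_j=E(z_{j-1},z_j)$ for $1\le j\le k$, and let $T_0=-\infty$, $T_{k+1}=\infty$. By (1), the best point is $z_J$ exactly when $T_J<\theta<T_{J+1}$. Since each $T_j$ is uniform on its interval, this event has probability $\Lambda^{J}(\theta)$, where $\Lambda^J$ is piecewise linear with $\Lambda^J(z_j)=I(j=J)$.

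On this event, points on the same side of $z_J$ are ranked by their distance from it. For $i<J<l$ we have almost surely $T(z_i,z_l)=T_j$, where $j$ minimizes $E_j$ over $i<j\le l$. By (1), $z_i\succ z_l$ if and only if this $j$ exceeds $J$. The ranking is therefore a function of $J$ and $(E_1,\dots,E_k)$, and this function does not involve $\theta$. The heights are independent of the abscissas. Hence, for any ranking $\pi$ with best point $z_J$,
$$P(\text{the ranking is }\pi\mid\theta)=c(\pi,z_0,\dots,z_k)\,\Lambda^J(\theta).$$

Given the seed, a history of a rank design specifies a finite set of points and their ranking. That history occurs exactly when these fixed points have this ranking. Bayes' formula now gives the first assertion.

For uniform $\theta$, the posterior is triangular. Its mean is $(l+x+r)/3$, where $[l,r]$ is the bracket and $x$ is the best point. By symmetry, suppose that the new query is $y\in(x,r)$, and let $q=P(x\succ y\mid\mathcal F_t)$. The posterior mean is a martingale, so
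$$l+x+r=q\,(l+x+y)+(1-q)(x+y+r).$$
Thus $q=(y-l)/(r-l)$, which is (2). □

A new observation can be compared with all earlier ones, and in general these comparisons may carry more than one bit about $\theta$. For the ordering $\succ$, Theorem 1 shows that only the comparison with the best point is informative.

### 2.1 Contraction of the bracket

We now bound the speed at which the bracket can shrink under the transitions (2). Throughout, $\rho=0.55$.

**Lemma 1** *For $0<p<1$, let*
$$g(p)=-p(2-p)\ln p-(1-p)^2\ln(1-p),\qquad w(p)=2\sqrt p-p+2\sqrt p\,(1-p)^{3/2}.$$
*Then $g(p)\le\rho\,w(p)$.*

*Proof.* Put $R=\rho w-g$. The derivatives are
$$g'(p)=2(1-p)\ln\frac{1-p}{p}-1,\qquad g''(p)=-2\ln\frac{1-p}{p}-\frac2p,$$
$$w'(p)=\frac1{\sqrt p}-1+(1-4p)\sqrt{\frac{1-p}{p}},\qquad w''(p)=-\frac1{2p^{3/2}}\Big(1+\frac{1+4p-8p^2}{\sqrt{1-p}}\Big).$$
In particular, $g$ and $w$ are concave on $(0,1/2]$.

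*Case $p\le0.04$.* Write $s=\sqrt p$. Since $g(p)\le p-2p\ln p$, we have $g(p)/s\le s-4s\ln s<1.5$. On the other hand, $\rho w(p)/s>2$.

*Case $0.04\le p\le0.16$.* The function $g$ lies below its tangent at $1/8$, where $g=0.58960\ldots$ and $g'=2.40534\ldots$ At $0.04$ and $0.16$, this tangent is smaller than $0.386$ and $0.674$, respectively. At the same points, $\rho w$ exceeds $0.404$ and $0.690$. The claim follows from the concavity of $w$.

*Case $0.16\le p\le1/2$.* Since $1+4p-8p^2\le3/2$,
$$pR''(p)\ge2+2p\ln\frac{1-p}{p}-\frac{0.86}{\sqrt p}.$$
The right-hand side is at least $2+0.44-2.15$ for $p\le0.2$ and at least $2-1.93$ for $p\ge0.2$. So $R$ is convex on this interval. At $p=3/11$,
$$g=0.780497\ldots,\quad \rho w=0.780745\ldots,\quad g'=0.426660\ldots,\quad \rho w'=0.421520\ldots$$
Hence $R(3/11)>0.00024$ and $-0.0052<R'(3/11)<0$. The tangent of $R$ at $3/11$ is therefore positive on $[0.16,0.3]$, and so is $R$. Finally, $R'(0.3)>0.28-0.19>0$, so $R$ increases on $[0.3,1/2]$.

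*Case $p\ge1/2$.* Here $g'\le-1$ and $w'\ge-3\sqrt{p(1-p)}\ge-3/2$, so $R$ continues to increase. □

**Lemma 2** *There are absolute constants $C,c>0$ such that, if $\theta$ is uniform, every estimator $\tilde\theta$ based on a rank design with at most $n$ queries satisfies*
$$P\big(|\tilde\theta-\theta|\le2^{-n/1.26}\big)\le Ce^{-cn}.$$

*Proof.* With the convention $0\ln0=0$, define
$$W(A,B)=-A\ln A-B\ln B-2\rho\sqrt{AB},\qquad \Psi(A,B)=\frac{W(A,B)}{A+B}.$$
The function $\Psi$ is symmetric and satisfies $\Psi(\lambda A,\lambda B)=\Psi(A,B)-\ln\lambda$. Evaluating it at $A+B=1$ gives
$$|\Psi(A,B)+\ln(A+B)|\le1.\tag{3}$$
Let $L_t$ be the length of the bracket after $t$ queries, let $\Psi_t$ be the value of $\Psi$ at its side lengths, and let $\Delta_t=\Psi_t-\Psi_{t-1}$. Note that $\Psi_0=0$. We claim that
$$E(\Delta_t\mid\mathcal F_{t-1})\le\rho.\tag{4}$$

A repeated query, or a query outside the bracket, gives $\Delta_t=0$. For any other query we use (2), and by scaling we may take $B=1$. Then
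$$\begin{aligned}
(A+1)\,E(\Delta_t\mid\mathcal F_{t-1})&=W(A,p)+(1-p)W(p,1-p)-W(A,1)\\
&=g(p)+2\rho\sqrt A\,(1-\sqrt p)-2\rho\sqrt p\,(1-p)^{3/2}\\
&\le\rho(A+1)+g(p)-\rho w(p),
\end{aligned}$$
where we used $2\sqrt A\,(1-\sqrt p)\le A+(1-\sqrt p)^2$. Lemma 1 now yields (4).

In (2), the probability of each outcome is at most the corresponding ratio $L_t/L_{t-1}$. Hence $E\{(L_{t-1}/L_t)^{1/2}\mid\mathcal F_{t-1}\}\le2$, and (3) gives $E(e^{|\Delta_t|/2}\mid\mathcal F_{t-1})\le2e$. By (4) and Taylor's formula, there is an absolute constant $C_1$ such that
$$E(e^{s\Delta_t}\mid\mathcal F_{t-1})\le\exp(s\rho+C_1s^2),\qquad 0<s\le1/4.$$

Since $(\ln2)/1.26=0.5501\ldots$, we may write $(\ln2)/1.26=\rho+2\kappa$ with $\kappa>0$. Markov's inequality and (3) give
$$P\big(L_n\le e^{-(\rho+\kappa)n}\big)\le\exp(s-s\kappa n+C_1s^2n),$$
which is exponentially small for a small fixed $s$. By Theorem 1, the posterior density is at most $2/L_n$. On the event $L_n>e^{-(\rho+\kappa)n}$, the conditional probability that $|\tilde\theta-\theta|\le e^{-(\rho+2\kappa)n}$ is therefore at most $4e^{-\kappa n}$. □

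## 3. Lower bound for arbitrary designs

A design satisfying (A2) sees numerical values and not only ranks. We shall attach values to the ordering $\succ$ so that they reveal almost nothing more. Reductions of this kind go back to [11]. The next lemma is due to Gravin, Sun and Tang [7], and we include a proof for completeness. All distances between laws in this section are total variation distances.

**Lemma 3** *For every $K\ge1$ and $\gamma>0$ there are bounded random integers $0<G_1<\dots<G_K$ such that the laws of any two subvectors of the same length are within distance $\gamma$.*

*Proof.* The case $K=1$ is trivial. For the induction step, take such integers for $K-1$ and $\gamma/2$, and list them in decreasing order as $b_1>\dots>b_{K-1}$. Given $b$, let $G_1,S_1,\dots,S_{K-1}$ be independent, with $G_1$ uniform on $\{1,\dots,M'\}$ and $S_j$ uniform on $\{1,\dots,M^{b_j}\}$. Put $G_{j+1}=G_j+S_j$.

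Fix $i_1<\dots<i_k$. Condition on $b$ and on all $S_j$ with $j\notin\{i_1,\dots,i_{k-1}\}$. Then $G_{i_1}$ is $G_1$ shifted by an amount that is bounded independently of $M'$. Similarly, $G_{i_{\nu+1}}-G_{i_\nu}$ is $S_{i_\nu}$ shifted by at most $KM^{b_{i_\nu}-1}$.

If $M$ and then $M'$ are large, the vector formed by $G_{i_1}$ and these differences is therefore within $\gamma/4$ of $(G_1,S_{i_1},\dots,S_{i_{k-1}})$. The latter is obtained from $(b_{i_1},\dots,b_{i_{k-1}})$ by a Markov kernel that does not depend on the indices. Its laws for two choices of indices are thus within $\gamma/2$. □

**Lemma 4** *Let $\theta$ be uniform, let $\eta>0$, and let a design with $n$ observations and an estimator $\hat\theta_n$ satisfy (A2). Then there exist*

- *a random infinitely differentiable $m\in\mathcal U$ with $\theta(m)=\theta$, independent of the seed and the errors, and*
- *a rank design with at most $n$ queries and an estimator $\tilde\theta$,*

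*such that the laws of $(\theta,\hat\theta_n)$ and $(\theta,\tilde\theta)$ are within $\eta$.*

*Proof.* The errors can be made part of the seed, so we assume that they vanish.

Divide $[0,1]$ into $K\ge n$ cells $[i/K,(i+1)/K)$, the last one closed. Put $\xi_i=i/K$ and $\xi_i'=(i+1/2)/K$. Let $r(i)$ be the rank of $\xi_i$ among $\xi_0,\dots,\xi_{K-1}$ under $\succ$, with rank $1$ for the worst. Let $d_i=1$ if $\xi_i'\succ\xi_i$, and $d_i=-1$ otherwise.

Take $G$ from Lemma 3 and variables $Z_i$ uniform on $(0,1/4)$, all independent of each other, of $(\theta,\Pi)$ and of the seed. For $0<\lambda<1/4$, define
$$m_0(x)=G_{r(i)}+Z_i+\lambda d_i(x-\xi_i)\qquad\text{for $x$ in cell $i$}.$$
This function is strictly increasing to the left of the cell containing $\theta$ and strictly decreasing to the right of it. We run the design on $m_0$ and modify the answers in two steps, keeping track of the joint law of $\theta$ and the whole run.

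*Step 1.* At the first visit to cell $i$, say at $x$, give the answer $G_{r(i)}+Z_i$. At a later visit, say at $x'$, give the first answer plus $\lambda d_i(x'-x)$. The second rule also holds for $m_0$. At the first visit, $Z_i$ is independent of the past and of $(\theta,\Pi,G)$, and the answer has been shifted by at most $\lambda$. The joint law therefore changes by at most $4n\lambda$.

*Step 2.* We replace the integers $G_{r(i)}$ by simulated ones. Let $\mu_k$ be the law of $(G_1,\dots,G_k)$. Suppose that $k$ cells have been visited and that a new cell takes the $j$th place among the $k+1$ cells, ordered by $r$. Draw its integer from the conditional law, under $\mu_{k+1}$, of the $j$th coordinate given that the other coordinates equal the integers already assigned. Where this conditional law is undefined, use any fixed value.

Condition on $\theta$, $\Pi$, $Z$ and the seed. First consider a fixed sequence of $k\le n$ distinct cells. The marginal of $\mu_{k+1}$ with one coordinate omitted is within $\gamma$ of $\mu_k$. By induction, the simulated vector, ordered by $r$, has a law within $k\gamma$ of $\mu_k$. The true vector has a law within $\gamma$ of $\mu_k$. The two laws are thus within $(n+1)\gamma$.

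The adaptive run is a function of the successive integers. In both schemes, the probability of a run equals the probability of its integers for its own sequence of cells, regarded as fixed. There are at most $(K+1)^n$ such sequences. Step 2 therefore changes the joint law by at most $(K+1)^n(n+1)\gamma$.

The resulting run can be produced by a rank design. It queries $\xi_i$ at the first visit to cell $i$, which gives the place $j$. It queries $\xi_i'$ at later visits, which gives $d_i$. Let $\tilde\theta$ be its output.

*Step 3.* It remains to replace $m_0$ by a smooth unimodal function. Given its seed, a rank design has at most $n(n+2)!$ possible query points. The simulated run therefore visits the cell containing $\theta$ with probability at most $n(n+2)!/K$. Choose $K$ so that this is below $\eta/4$. Then choose $\lambda$ and $\gamma$ so that Steps 1 and 2 together cost less than $\eta/4$. The run on $m_0$ now visits the cell containing $\theta$ with probability below $\eta/2$.

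The sets $\bigcup_{i=1}^{K-1}(i/K-\tau,\,i/K)$ decrease to the empty set as $\tau\downarrow0$. For a small fixed $\tau$, the run on $m_0$ visits this set with probability below $\eta/4$.

Outside this set and the cell containing $\theta$, the function $m_0$ consists of finitely many linear pieces. It is strictly increasing to the left of $\theta$ and strictly decreasing to the right. Join the pieces smoothly and monotonically by a fixed measurable rule, and insert a sufficiently high peak at $\theta$. This gives an infinitely differentiable $m\in\mathcal U$ with $\theta(m)=\theta$. The runs on $m$ and $m_0$ coincide with probability at least $1-3\eta/4$, and the assertion follows. □

We can now state the main result.

**Theorem 2** *There are absolute constants $C,c>0$ with the following property. Let a design with $n$ observations and an estimator $\hat\theta_n$ satisfy (A2), and let $a(\cdot)$ satisfy (A3). Then there is a random infinitely differentiable function $m$ satisfying (A1), independent of the seed and the errors, such that $\theta(m)$ has density $a(\cdot)$ and*
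$$P\big(|\hat\theta_n-\theta(m)|\le2^{-n/1.26}\big)\le C\,\bar a\,e^{-cn}.\tag{5}$$

*Proof.* For the uniform prior, combine Lemma 2 with Lemma 4, taking $\eta=e^{-cn}$. For a general prior, keep the same conditional law of $m$ given $\theta$ and draw $\theta$ from $a(\cdot)$. This multiplies the probability of any event by at most $\bar a$. □

Theorem 2 bounds both prior-averaged criteria mentioned in Section 1. On the random function that it provides, the mean squared error is at least $(1-C\bar ae^{-cn})\,4^{-n/1.26}$. Next, let $I_n$ be an interval with coverage at least $1-\alpha$ for every smooth $m\in\mathcal U$. Applying (5) to its midpoint gives a random function for which
$$E|I_n|\ge(1-\alpha-C\bar ae^{-cn})\,2^{-n/1.26},\qquad 2^{-1/1.26}=0.5768\ldots$$

The law of $m$ depends on $n$ and on the rule defining the design, but not on the outcome of the randomization. Its derivatives are not bounded uniformly in $n$. There is thus no conflict with the fast convergence of interpolation methods at a fixed smooth function.

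## 4. Optimal use of the prior distribution

In Theorem 2, a fixed prior does not affect the exponent of the bound. We now allow the prior to be arbitrarily concentrated relative to the required accuracy $\delta$, and we replace (A3) by the following assumption.

**(A4)** The errors vanish, and the prior density $a(\cdot)$ is positive on $[0,1]$.

A *$\delta$-procedure* is a design as in (A2) together with a stopping rule. For every $m\in\mathcal U$, it must almost surely stop and report a closed interval of length at most $\delta$ containing $\theta(m)$. Let $N$ be its number of evaluations. Define
$$Q(\delta)=\inf\,\sup_{m\in\mathcal U}E_mN,\qquad Q(a,\delta)=\inf\int_0^1\Big(\sup_{m\in\mathcal U:\ \theta(m)=u}E_mN\Big)a(u)\,du.$$
The infima are over all $\delta$-procedures, and the integral is an upper integral. In $Q(a,\delta)$, the location follows the prior and the shape is least favourable.

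**Lemma 5** *For exact observations, the limit $c_*=\lim_{\delta\to0}Q(\delta)/\log_2(1/\delta)$ exists, and*
$$1.26\le c_*\le1/\log_2\varphi<1.4405.$$

*Proof.* Running a second procedure on the interval reported by the first gives $Q(\delta\delta')\le Q(\delta)+Q(\delta')$. Since $Q$ is monotone, the limit exists by Fekete's lemma. Golden section search gives the upper bound.

For the lower bound, take any $\delta$-procedure and put $n=\lfloor1.26\log_2(1/\delta)\rfloor$. Let $\hat\theta_n$ be the midpoint of the reported interval if $N\le n$, and $0$ otherwise. Since $\delta\le2^{-n/1.26}$, Theorem 2 provides a random $m$ with $P(N\le n)\le Ce^{-cn}$. Hence $Q(\delta)\ge n(1-Ce^{-cn})$. □

Divide $[0,1]$ into consecutive cells of length $\delta$, the last possibly shorter. Let $p_i$ be their prior probabilities, and let $H=-\sum_ip_i\log_2p_i$.

**Theorem 3** *For every $\eta>0$ there is a constant $C_\eta$ such that, under (A4), for all $a(\cdot)$ and all $0<\delta<1$,*
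$$c_*H-5\le Q(a,\delta)\le(c_*+\eta)H+C_\eta.$$
*In particular, $Q(a,\delta)\ge1.26H-5$.*

*Proof.* Put $q_i=p_{i-1}+p_i+p_{i+1}$, where missing cells have probability zero. Then $\sum_iq_i\le3$.

*Upper bound.* We adapt the rescaling used for alphabetic codes [5]. Choose $\delta_0$ and a $\delta_0$-procedure with expected cost at most $(c_*+\eta)\log_2(1/\delta_0)$. When it is repeated, it reaches any length $\ell\le1$ at expected cost at most $(c_*+\eta)\log_2(1/\ell)+C_\eta'$.

Run the repeated procedure after the increasing piecewise linear change of variable that gives cell $i$ the length $q_i/\sum_jq_j$. Stop when the current interval has length at most $3\delta$ in the original variable.

If $\theta$ lies in cell $i$, the adjacent cells have new lengths at least $p_i/3$. So we have stopped by the time the interval has new length $p_i/3$. Four golden section evaluations then reduce $3\delta$ to less than $\delta$. Averaging over $i$ gives the upper bound.

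*Lower bound.* We may assume that $H>2$. We shall turn a procedure that is good for the prior $a(\cdot)$ into one that is good for every location.

Let $\tau>0$ be small, and take a $\delta$-procedure whose prior cost is at most $Q(a,\delta)+\tau$. Enlarge its output to the union of the closed cells whose interiors it meets. If the output is a single point, enlarge it to a closed cell containing that point.

The prior distribution function $F$ is a homeomorphism of $[0,1]$. For $m\in\mathcal U$, apply the procedure to $m\circ F$ and map the output by $F$. We call this the *transformed procedure*. If $F^{-1}(\theta(m))$ lies in cell $i$, its output has length between $\min_jp_j$ and $q_i$. If $\theta(m)$ is uniform, then $F^{-1}(\theta(m))$ has density $a(\cdot)$. By Jensen's inequality,
$$\sum_ip_i\log_2(1/q_i)\ge H-\log_23.\tag{6}$$

Now fix any $m\in\mathcal U$. Extend it to the real line with slope $1$ to the left of $0$ and slope $-1$ to the right of $1$. A value of the extension costs one evaluation of $m$.

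Draw $V$ uniformly from $(0,1)$. If $m(V)\ge m(V+\tau)$, select the window $[V-1,V+\tau]$. Otherwise select $[V,V+1+\tau]$. The selected window contains $\theta$. The distance of $\theta$ from its left end is $\theta-V+1>\theta$ in the first case and $\theta-V<\theta$ in the second. This distance therefore has density at most one. After the window is rescaled to $[0,1]$, the location of the maximum has density at most $1+\tau$.

Apply the transformed procedure on the window, and call the whole operation one *round*. Its expected cost is at most
$$2+(1+\tau)\{Q(a,\delta)+\tau\}.$$
Define its gain as $\log_2(1/\ell)$, where $\ell$ is the length of its output in the coordinates of $m$. The gain is bounded. By (6), its expectation is at least
$$H-\log_23-\tau\log_2\frac1{\min_jp_j}-\log_2(1+\tau),$$
which exceeds $H-2$ for small $\tau$.

Repeat the rounds independently, each time on the intersection of the current interval with the last output, rescaled to $[0,1]$. By optional stopping, the expected number of rounds needed to reach length $\delta'$ is at most $\{\log_2(1/\delta')+O(1)\}/(H-2)$. Letting $\delta'\to0$ and then $\tau\to0$ gives
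$$c_*\le\frac{Q(a,\delta)+2}{H-2}.$$
The lower bound follows because $2c_*+2<5$. □

The same change of variable gives two useful comparisons. Bisection on the new scale locates the zero of an increasing function with at most $H+5$ expected evaluations. Golden section search on the new scale locates a maximum with at most $1.4405H+9$ expected evaluations. By Theorem 3, the efficiency of this simple design is at least $87\%$ in the limit $H\to\infty$, uniformly in the prior and relative to all randomized sequential designs.

## 5. Conclusion

When only unimodality is known, locating a maximum requires asymptotically at least $26\%$ more exact observations than locating a zero. Neither randomization, nor a fixed allowance for error, nor a bounded prior density of the location removes this difference. For positive prior densities and intervals of guaranteed coverage, the leading term of the optimal cost depends on the prior only through its entropy.

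We have not determined $c_*$, and we do not claim that either bound in Lemma 5 is sharp. Theorem 2 holds for any error distribution, but it is informative only when the errors are absent or very small.
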